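# Subtask Cores for Compositional Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust subtask learning, one trains an option for each subtask in a library so as to maximize the return on the worst sequence of subtasks. We ask how many subtasks are needed to determine this optimum. A *core* is a sub-library whose optimal worst-case return is within $\varepsilon$ of that of the whole library. Suppose that subtasks begin in one of $d$ states, let $H$ be the effective horizon, and put $\Phi=\varepsilon^{-1}\log^d(H/\varepsilon)$. We prove that the worst-case core size is $\Phi^{\Theta(d)}$ for history-dependent controllers, $\Phi^{\Theta(d^2)}$ for options drawn at random when a subtask begins, and $\exp(\Phi^{\Theta(d)})$ for memoryless options, whether deterministic or stochastic. No bound depends on the size of the library or of the state space. In the last two settings, any options trained on our core extend to the whole library without being changed.

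## 1. Introduction

Compositional reinforcement learning builds controllers for long tasks out of options for short subtasks. Jothimurugan, Hsu, Bastani and Alur (2023) judge a set of options by its return on the worst sequence of subtasks. This objective couples the options, since each one determines where the next one starts. Their algorithms therefore train all subtasks in the library together.

Libraries can be very large, and it is natural to ask whether a few subtasks account for all of the difficulty. For the Markov game that those authors use as a relaxation, the answer is simple. With deterministic jumps, its adversary needs one subtask for each state in which a subtask can begin. In the original objective, however, the task is fixed in advance. The most harmful next subtask then depends on a distribution over states, and this distribution keeps changing.

We determine how many subtasks the original objective needs. The answer depends on how the controller may use memory and randomness. Let $d$ be the number of entry states, let $H=1/(1-\gamma)$, and put
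$$\Phi=\varepsilon^{-1}\log^d(H/\varepsilon).$$

| Controller | Worst-case core size | For fixed $\varepsilon$ |
|---|---|---|
| History-dependent | $\Phi^{\Theta(d)}$ | $(\log H)^{\Theta(d^2)}$ |
| Options drawn at random when a subtask begins | $\Phi^{\Theta(d^2)}$ | $(\log H)^{\Theta(d^3)}$ |
| Memoryless options, deterministic or stochastic | $\exp(\Phi^{\Theta(d)})$ | $\exp((\log H)^{\Theta(d^2)})$ |

The constants in $\Theta$ are absolute. The table holds for all sufficiently large $d$, all $\varepsilon\le1/32$ and all $H\ge\varepsilon^{-C_d}$. Throughout, $C_d$ denotes a constant depending only on $d$.

Our contributions are: (i) a list of polylogarithmically many *probes*, independent of the environment, that suffices for comparing subtasks, (ii) a construction of a core from these probes for each kind of controller, and (iii) unconditional lower bounds matching all three constructions.

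**Motivating example.** Consider the racing car of Jothimurugan et al., but replace their five track segments by a catalogue of millions. Suppose that segments are joined by a standard connector, which the car leaves in one of $d$ configurations. We would like to train jointly on a small part of the catalogue and then treat each remaining segment separately.

Keeping the segments with the lowest reward does not work, since an easy segment may force an exit that is bad for the next one. Instead, we fix a list of entry distributions and exit bonuses, and keep the hardest segment for each. For a controller with memory, this gives a core of size polylogarithmic in $H$. For memoryless options, every core may need more than polynomially many segments, far more than the car can visit within the horizon.

## 2. Problem Formulation

We use the multi-task MDP $\mathcal M=(S,A,P,\Sigma,R,F,T,\gamma,\eta,\sigma_0)$ of Jothimurugan et al., with $S$, $A$ and $\Sigma$ finite. A task is a sequence $\tau=\sigma_0\sigma_1\ldots$ of subtasks from the library $\Sigma$. The first state is drawn from $\eta$. During subtask $\sigma$, the state follows $P$ and the reward is $R_\sigma(s,a)\in[0,1]$. When a state $s\in F_\sigma$ is reached, the system jumps at once according to $T_\sigma(\cdot\mid s)$ and the next subtask begins.

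An *entry state* is a state in the support of $\eta$ or of some jump. We write $E$ for the set of entry states, assume that none is final for any subtask, and put $d=|E|$.

We consider four classes of controllers.

- **det:** one map $\pi_\sigma:S\to A$ for each subtask. This is the original definition.
- **sto:** one map from states to distributions over actions for each subtask.
- **mix:** one distribution over deterministic options for each subtask. An option is drawn from it independently whenever the subtask begins.
- **hist:** any randomized policy that sees the whole history and the current subtask, but no future subtasks.

The *return* on a task is $(1-\gamma)$ times the expected discounted reward. For $\Gamma\subseteq\Sigma$ containing $\sigma_0$, let $J(\Pi;\Gamma)$ be the infimum of the return of $\Pi$ over tasks that use only subtasks in $\Gamma$. For a class $\mathcal C$, put $J^*_{\mathcal C}(\Gamma)=\sup_{\Pi\in\mathcal C}J(\Pi;\Gamma)$. Removing subtasks cannot decrease this value. We call $\Gamma$ an *$\varepsilon$-core* for $\mathcal C$ if
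$$J^*_{\mathcal C}(\Gamma)\le J^*_{\mathcal C}(\Sigma)+\varepsilon .$$

For the first three classes we obtain a stronger property. We call $\Gamma$ *$\varepsilon$-extendable* if every set $\Pi$ of options for $\Gamma$ can be completed, within its class, to a set $\Pi'$ for $\Sigma$ with $J(\Pi';\Sigma)\ge J(\Pi;\Gamma)-\varepsilon$. Such a sub-library is an $\varepsilon$-core.

For comparison, consider the game relaxation with deterministic jumps, and let $V^*$ be its optimal value function. An optimal adversary picks a subtask minimizing $V^*(x,\cdot)$, where $x$ is the next entry state (Jothimurugan et al., 2023, Appendix A). These at most $d$ subtasks, together with $\sigma_0$, preserve the value of the game exactly.

## 3. Reduction to a Game on Kernels

We view discounting as random stopping. After each action is chosen, the run stops with probability $1-\gamma$. It then moves to a new state $\top$ with probability $R_\sigma(s,a)$ and to a new state $\bot$ otherwise. The return is the probability of reaching $\top$.

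Let $X=E\cup\{\top,\bot\}$ and $D=d+2$. A *kernel* is a stochastic matrix on $X$ in which $\top$ and $\bot$ are absorbing. A policy for subtask $\sigma$ defines a kernel: row $x\in E$ is the law of the next entry state or stopping state, starting from $x$. Let $\mathcal K^{\mathcal C}_\sigma$ be the set of kernels available in class $\mathcal C$. In particular, $\mathcal K^{\rm mix}_\sigma$ is the convex hull of $\mathcal K^{\rm det}_\sigma$.

Fix $\varepsilon\in(0,1/2]$ and put $n=\lceil H\log(8/\varepsilon)\rceil$, with natural logarithms. Given any family $\mathcal K=(\mathcal K_\sigma)$ of sets of kernels, a *strategy* assigns a kernel $M_t\in\mathcal K_{\sigma_t}$ to each task prefix $\sigma_0\ldots\sigma_t$. Its *payoff* is $\eta M_0\cdots M_{n-1}\mathbf 1_\top$. Let $\mathrm{val}(\mathcal K;\Gamma)$ be the supremum over strategies of the least payoff on tasks over $\Gamma$.

The next theorem relates these payoffs to returns. Appendix A contains the proofs of all theorems.

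**Theorem 3.1.** *For options in* det, sto *or* mix, *the return on any task exceeds the payoff of their kernels by an amount in $[0,\varepsilon/8]$. Each $\mathcal K_\sigma^{\rm hist}$ is a product of polytopes, one for each row, and*
$$0\le J^*_{\rm hist}(\Gamma)-\mathrm{val}(\mathcal K^{\rm hist};\Gamma)\le\varepsilon/8 .$$

### 3.1. Probes

Additive errors in kernels accumulate over $n$ steps, so they must be as small as $\xi=\varepsilon/(8n)$. Discretizing at that scale gives bounds polynomial in $H$. Relative errors can be much larger. Put
$$\Lambda=C_d(\log n)^d\ge1,\qquad \delta=\frac{\varepsilon}{16\Lambda}.$$
We call a kernel $N$ a *perturbation* of $M$ if $|N-M|\le\delta M$ entrywise. A known bound for branching programs implies that perturbing every factor changes a payoff by at most $\varepsilon/8$ (Lemma A.1).

A *probe* is a matrix $Y\in[0,1]^{X\times X}$. It gives a kernel the score $\langle Y,M\rangle=\sum_{x,y}Y_{xy}M_{xy}$. A probe is *simple* if $Y_{xy}=\mu(x)h(y)$, where $\mu$ is a distribution and $h\in[0,1]^X$ satisfies $h(\top)=1$ and $h(\bot)=0$. Its score is then $\mu Mh$.

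Up to perturbations, there are few ways in which a probe can rank kernels. Put $\Psi=C_d\,\Phi\log(H/\varepsilon)$.

**Theorem 3.2.** *There are a list $\mathcal Y$ of at most $\Psi^{D^2}$ probes and a list $\mathcal Y_1\subseteq\mathcal Y$ of at most $\Psi^{2D}$ simple probes, depending only on $d,H,\varepsilon$, with the following property. Every probe $Y$ has a representative $Y'\in\mathcal Y$, which lies in $\mathcal Y_1$ if $Y$ is simple. Whenever kernels $M,N$ satisfy $\langle Y',M\rangle\le\langle Y',N\rangle$, they have perturbations $M^-,N^+$ with*
$$\langle Y,M^-\rangle\le\langle Y,N^+\rangle+\xi .$$

## 4. Selecting a Core

### 4.1. History-Dependent Controllers and Mixed Options

When the sets of kernels are convex, it suffices to keep the hardest subtask for each probe.

> **Algorithm 1.** Core selection. Inputs: a family $\mathcal K$ and a list of probes.
>
> 1. Set $\Gamma\leftarrow\{\sigma_0\}$.
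> 2. For all listed $Y$ and all $\sigma\in\Sigma$, in parallel, compute $w(Y,\sigma)=\max_{M\in\mathcal K_\sigma}\langle Y,M\rangle$.
> 3. For each listed $Y$, add a minimizer of $w(Y,\cdot)$ to $\Gamma$.
> 4. Return $\Gamma$.

**Theorem 4.1.** *On $\mathcal K^{\rm hist}$ and $\mathcal Y_1$, Algorithm 1 returns an $\varepsilon$-core for* hist *of size at most $1+\Psi^{2D}$.*

Here $w(Y,\sigma)$ is obtained by solving one subtask MDP with terminal values $h$. This is the operation performed by a worker in the asynchronous value iteration of Jothimurugan et al. The terminal values are fixed beforehand, so the workers need to report only once.

**Theorem 4.2.** *On $\mathcal K^{\rm mix}$ and $\mathcal Y$, Algorithm 1 returns an $\varepsilon$-extendable sub-library for* mix *of size at most $1+\Psi^{D^2}$.*

The proof shows that, whatever options are chosen on the core, each omitted subtask has an option that imitates a mixture of them.

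### 4.2. Memoryless Options

Without convexity, a subtask may be able to do well on each probe separately but not on all of them at once. We therefore select subtasks according to the combinations of scores that they fail to achieve.

**Theorem 4.3.** *For each of* det *and* sto, *there is an $\varepsilon$-extendable sub-library of size at most $1+\exp(D^2\Psi^{2D}\log\Psi)$.*

In Theorems 4.2 and 4.3, the option for an omitted subtask is chosen using only that subtask and the kernels of the options on the core.

## 5. Lower Bounds

All three constructions are optimal up to absolute constants in the exponents of $\Phi$.

**Theorem 5.1.** *There are absolute constants $c,d_0>0$ such that the following holds for $d\ge d_0$, $\varepsilon\le1/32$ and $H\ge\varepsilon^{-C_d}$. For each class, there is a multi-task MDP with horizon $H$, at most $d$ entry states and deterministic jumps in which every $\varepsilon$-core has size at least*

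1. *$\Phi^{cd}$ for* hist,
2. *$\Phi^{cd^2}$ for* mix,
3. *$\exp(\Phi^{cd})$ for* det *and* sto.

In each of these MDPs, $d+1$ subtasks preserve the value of the game relaxation exactly.

**Constructions.** The first instance has a single action. It runs several clocks at different speeds, and a task is harmful only if its subtasks predict the readings of all clocks. In the other two instances, a subtask asks the agent to choose an element of a set, and the adversary looks for two conflicting choices. For stochastic options, an additional test penalizes any substantial randomization. Each instance gives the adversary a small advantage, which we then multiply by $(\log H)^{\Omega(d)}$.

## 6. Related Work

**Robust Options.** The model and objective are due to Jothimurugan et al. (2023), who treat the library as given. We know of no earlier study of its cores. In convex programming, the number of constraints needed to determine the optimum is bounded in terms of the number of variables (see Calafiore and Campi, 2005). This does not apply here, since every subtask brings new variables. Keeping one extreme object per direction is a familiar idea from geometric coresets (Agarwal et al., 2004).

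**Decomposition and Partial Observation.** Hauskrecht et al. (1998) and Parr (1998) solve regions of an MDP for a collection of boundary values. Belief grids play a similar role under partial observation (Lovejoy, 1991; Even-Dar et al., 2005). Such additive grids would give cores of size $(dH/\varepsilon)^{O(d)}$ for hist and $\exp((dH/\varepsilon)^{O(d^2)})$ for memoryless options. Our bounds replace powers of $H$ by powers of $\log H$. The game for hist is a one-sided partially observable game, and we use the standard representation of its value by linear functions (Horák et al., 2023).

**Relative Perturbations.** O'Cinneide (1993) bounds the effect of relative errors on homogeneous Markov chains. Our chains are inhomogeneous. The estimate we need comes from work on the coin problem by Brody and Verbin (2010) and Steinberger (2013), in the form proved by Steinke, Vadhan and Wan (2014). Lemma A.1 is a direct consequence of their theorem.

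**Probabilistic Automata.** Our amplifier adapts the races between rare events used by Freivalds (1981), Condon and Lipton (1989), and Gimbert and Oualhadj (2010). Nesting amplifiers parallels the use of AND–OR trees for the coin problem. Testing equality through a squared difference is standard (see Blondel and Canterini, 2003). Our set families are versions of familiar unsatisfiable formulas; see Lee (2009) for large minimal ones of bounded width.

## 7. Conclusions

With few entry states, polylogarithmically many subtasks determine the optimal worst-case return, provided that the controller has memory or draws its options at random. Memoryless options can require exponentially more, even when they randomize at every step. We have not determined the constants in the exponents, and we make no running-time claim for Theorems 4.2 and 4.3. The bounds are also large unless $d$ is small. Theorem 5.1 shows that substantially smaller cores require further assumptions on the dynamics.

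## A. Proofs

### A.1. Definitions

Besides the minimax theorem, we use the following published results.

**(F1)** (Steinke et al., 2014, Theorem 1.5.) A width-$w$ program on $x\in\{\pm1\}^n$ starts at a fixed one of $w$ states. At step $t$ it applies a map depending on $t$ and $x_t$, and its last state determines an output $f(x)\in\{0,1\}$. For $w\ge3$, $n\ge2$ and uniform $x$,
$$\sum_t|\mathbb E[x_tf(x)]|\le C_w(\log n)^{w-2}.$$
We take $\Lambda$ to be this bound for $w=D$.

**(F2)** (Warren, 1968; Pollack and Roy, 1993.) Any $s$ real polynomials of degree at most two in $p$ variables realize at most $(Cs)^p$ sign patterns in $\{-,0,+\}^s$, where $C$ is absolute.

**(F3)** (Puterman, 1994, Sections 5.5 and 6.9.) In a finite discounted MDP with a fixed initial state, the occupancy measures of all randomized history-dependent policies form a polytope.

Put $\rho=\delta/D$ and $\beta=\xi/(12D)$. The *thresholds* are the numbers $\pm\beta(1+\rho)^i$ for $0\le i\le I$, where $I$ is least with $\beta(1+\rho)^I\ge D$. Thus $I\le C_d\Phi\log(H/\varepsilon)$.

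For a set $\mathcal K$ of kernels, $\mathcal K^+$ denotes the set of all perturbations of its members. The condition $|N-M|\le\delta M$ consists of linear inequalities, each involving one row. Hence passing to $\mathcal K^+$ preserves compactness, convexity and being a product over rows.

### A.2. Necessary Lemmas

**Lemma A.1.** *Replacing each of $n$ kernels by a perturbation changes their payoff by at most $\varepsilon/8$. The same holds if every row of every kernel is moved by at most $\xi$ in total variation.*

*Proof.* Let $N_t$ be a perturbation of $M_t$. For $\theta\in[0,1]$, put $M_t^\theta=M_t+\theta(N_t-M_t)$ and $Z_t=(N_t-M_t)/(2\delta)$. The rows of $Z_t$ sum to zero and $|Z_t|\le M_t/2\le M_t^\theta$, so $M_t^\theta\pm Z_t$ are stochastic. Every stochastic matrix is a mixture of maps. Therefore
$$f(x)=\eta\prod_t(M_t^\theta+x_tZ_t)\,\mathbf 1_\top$$
is a convex combination of width-$D$ programs. The derivative of $\eta\prod_tM_t^\theta\mathbf 1_\top$ in $\theta$ equals $2\delta\sum_t\mathbb E[x_tf(x)]$. By (F1), its absolute value is at most $2\delta\Lambda=\varepsilon/8$.

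For the second claim, replace one factor at a time and use $n\xi=\varepsilon/8$. ∎

**Lemma A.2.** *There is a rounding map $M\mapsto\hat M$ into a set $\mathcal R$ of at most $\Psi^{D^2}$ kernels such that rounding all factors changes a payoff by at most $\varepsilon/4$.*

*Proof.* Mark a largest entry in each row. Round each unmarked entry that is at least $\beta$ down to a threshold, and add the surplus to the marked entry. The surplus is at most $\rho=\delta/D$ and the marked entry is at least $1/D$, so this is a perturbation. Next move the unmarked entries below $\beta$ onto the marked entry. This moves mass at most $D\beta\le\xi$.

Lemma A.1 applies to both steps. There are at most $D(I+2)^{D-1}$ possible rounded rows. ∎

### A.3. Proof of Theorem 3.1

Every subtask takes at least one step. So after $n$ subtasks, the probability of not having stopped is at most $\gamma^n\le\varepsilon/8$. For the three option classes, the successive states in $X$ form a Markov chain with the given kernels. This proves the first claim.

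A row of a kernel is a linear function of the occupancy measure within the subtask. By (F3), the available rows form a polytope. A history-dependent policy remembers its entry state, so it can choose the rows independently.

Now fix a controller in hist and a prefix $\sigma_0\ldots\sigma_t$. Given the history at the start of $\sigma_t$, the law of the next state in $X$ is an available row. By convexity, this remains true when we condition only on the entry state. These rows depend only on the prefix, so they define a strategy with the same distributions on $X$. Rows of probability zero are chosen arbitrarily. Conversely, every strategy is implemented by a controller. The truncation bound finishes the proof. ∎

### A.4. Proof of Theorem 3.2

Identify maps $a:X\to X$ with zero-one stochastic matrices. The *gaps* of a probe $Y$ are the numbers $\langle Y,a-b\rangle\in[-D,D]$, over all pairs of maps. Each difference $Y_{xy}-Y_{xz}$ is a gap.

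Call two probes equivalent if corresponding gaps compare in the same way with every threshold. A class is determined by the signs of $2(I+1)D^{2D}$ polynomials. These are linear in the $D^2$ entries of $Y$. For simple probes, they are quadratic in the at most $2D$ variables $(\mu,h)$. Choose one representative of each class, simple whenever possible. By (F2), the two lists have the stated sizes.

If $u$ and $u'$ are corresponding gaps of equivalent probes, then
$$|u'-\lambda u|\le2\beta\quad\text{for some }\lambda\in[(1+\rho)^{-1},1+\rho].\tag{1}$$
Indeed, either both lie in $[-\beta,\beta]$, or both lie between the same consecutive thresholds of one sign.

Let $M,N$ be as in the theorem. Choose $a(x)$ so that $Y_{x,a(x)}$ is a median of $Y_{xy}$ under $y\sim M_{x\cdot}$. Let $s_{xy}$ be the sign of $Y_{xy}-Y_{x,a(x)}$ when this is nonzero. By the median property, the remaining $s_{xy}\in[-1,1]$ can be chosen so that $\sum_yM_{xy}s_{xy}=0$. Then $M^-_{xy}=M_{xy}(1-\delta s_{xy})$ is a perturbation, and
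$$\langle Y,M^-\rangle=\langle Y,M\rangle-\delta w_M,\qquad w_M=\sum_{x,y}M_{xy}|Y_{xy}-Y_{x,a(x)}|.$$
In the same way, medians $b(x)$ for $N$ give a perturbation with $\langle Y,N^+\rangle=\langle Y,N\rangle+\delta w_N$.

We have
$$\langle Y,M-N\rangle=\langle Y,a-b\rangle+\sum_{x,y}M_{xy}(Y_{xy}-Y_{x,a(x)})+\sum_{x,y}N_{xy}(Y_{x,b(x)}-Y_{xy}).$$
Write the right side as $u_0+\sum_{i\ge1}c_iu_i$. Here the $u_i$ are gaps, the $c_i\ge0$ sum to $2D$, and $\sum_ic_i|u_i|=w_M+w_N$. The same identity holds for $Y'$, with the same maps and coefficients. Since $\langle Y',M-N\rangle\le0$, (1) gives
$$\lambda_0u_0+\sum_ic_i\lambda_iu_i\le2\beta(2D+1)\le6D\beta .$$
Divide by $\lambda_0\ge1/2$ and use $|\lambda_i/\lambda_0-1|\le3\rho\le\delta$. We obtain
$$\langle Y,M-N\rangle\le\delta(w_M+w_N)+\xi,$$
which is the claim. ∎

### A.5. Proof of Theorem 4.1

The theorem follows from Theorem 3.1 and the next lemma.

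**Lemma A.3.** *Let each $\mathcal K_\sigma$ be a product of nonempty compact convex sets of rows. Suppose that $\Gamma$ contains $\sigma_0$ and a minimizer of $w(Y,\cdot)$ for every $Y\in\mathcal Y_1$. Then*
$$\mathrm{val}(\mathcal K;\Gamma)\le\mathrm{val}(\mathcal K;\Sigma)+3\varepsilon/8 .$$

*Proof.* Consider the full library with perturbed kernels allowed. Its value functions are
$$V_0(\mu)=\mu(\top),\qquad V_{t+1}(\mu)=\min_{\sigma\in\Sigma}\max_{N\in\mathcal K_\sigma^+}V_t(\mu N).$$
Backward induction and Lemma A.1 give
$$\max_{N\in\mathcal K^+_{\sigma_0}}V_{n-1}(\eta N)=\mathrm{val}(\mathcal K^+;\Sigma)\le\mathrm{val}(\mathcal K;\Sigma)+\varepsilon/8.\tag{2}$$

We claim that $V_t(\mu)=\min_{h\in\mathcal A_t}\mu h$ for a compact convex set $\mathcal A_t$ of vectors in $[0,1]^X$ with $h(\top)=1$ and $h(\bot)=0$. Take $\mathcal A_0=\{\mathbf 1_\top\}$, and put $W_\sigma(h)(x)=\max_{N\in\mathcal K_\sigma^+}(Nh)(x)$. If the claim holds for $t$, the minimax theorem and the product structure give
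$$V_{t+1}(\mu)=\min_\sigma\min_{h\in\mathcal A_t}\max_{N\in\mathcal K^+_\sigma}\mu Nh=\min_\sigma\min_{h\in\mathcal A_t}\mu W_\sigma(h).\tag{3}$$
So we can take $\mathcal A_{t+1}$ to be the convex hull of $\bigcup_\sigma W_\sigma(\mathcal A_t)$.

Given $\mu$ and $t$, choose $\sigma$ and $h$ attaining (3). Let $Y'\in\mathcal Y_1$ represent the simple probe $(\mu,h)$, and let $\sigma'\in\Gamma$ minimize $w(Y',\cdot)$. For every $M\in\mathcal K_{\sigma'}$, some $N\in\mathcal K_\sigma$ satisfies $\langle Y',M\rangle\le\langle Y',N\rangle$. Theorem 3.2 then gives a perturbation $M^-$ with
$$V_t(\mu M^-)\le\mu M^-h\le\mu N^+h+\xi\le V_{t+1}(\mu)+\xi.\tag{4}$$

Fix a strategy for $\Gamma$. We construct a task against it while keeping an auxiliary distribution, initially $\mu_1=\eta M_0$. At step $i=1,\ldots,n-1$, apply the preceding paragraph to $\mu_i$ and $t=n-i-1$, and append $\sigma'$ to the task. When the strategy answers with $M_i$, put $\mu_{i+1}=\mu_iM_i^-$.

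By (2) and (4), $\mu_n(\top)\le\mathrm{val}(\mathcal K;\Sigma)+\varepsilon/4$. By Lemma A.1, the true payoff on this task exceeds $\mu_n(\top)$ by at most $\varepsilon/8$. ∎

### A.6. Proof of Theorem 4.2

Let $\Pi$ have kernels $M_{\sigma'}$ for $\sigma'\in\Gamma$, and let $\mathcal Q$ be the convex hull of all their perturbations. Fix $\sigma\notin\Gamma$.

Given a probe $Y$, let $\sigma'$ be the subtask selected for its representative $Y'$. Then
$$\langle Y',M_{\sigma'}\rangle\le w(Y',\sigma')\le w(Y',\sigma).$$
By Theorem 3.2, there are $Q\in\mathcal Q$ and $N^+\in(\mathcal K^{\rm mix}_\sigma)^+$ with $\langle Y,Q-N^+\rangle\le\xi$.

Both sets are compact and convex. By the minimax theorem, a single pair $(Q_\sigma,N_\sigma^+)$ satisfies this inequality for all probes. The maximum of the left side over probes is the sum of the total variation distances between corresponding rows, so each distance is at most $\xi$. Assign to $\sigma$ a mixed option whose kernel $N_\sigma$ has $N_\sigma^+$ as a perturbation. Doing this for every omitted subtask defines $\Pi'$.

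In the payoff of any task, replace every $N_\sigma$ by $N^+_\sigma$ and then by $Q_\sigma$. By Lemma A.1, the total change is at most $\varepsilon/4$. By multilinearity, the result is an average of payoffs of tasks over $\Gamma$ with perturbed kernels. Each of these is at least $J(\Pi;\Gamma)-\varepsilon/4$, by Lemma A.1 and Theorem 3.1. Hence $J(\Pi';\Sigma)\ge J(\Pi;\Gamma)-\varepsilon/2$. ∎

### A.7. Proof of Theorem 4.3

A *profile* $c$ assigns to each $Y\in\mathcal Y_1$ a number in $\{\langle Y,M\rangle:M\in\mathcal R\}$. A subtask *meets* $c$ if it has an option in the given class whose rounded kernel satisfies $\langle Y,\hat M\rangle\ge c(Y)$ for all $Y\in\mathcal Y_1$.

Start with $\Gamma=\{\sigma_0\}$. For each profile that some subtask fails to meet, add one such subtask. Then $|\Gamma|\le1+|\mathcal R|^{|\mathcal Y_1|}$, as required.

Given options $\Pi$ on $\Gamma$ with kernels $M_\sigma$, consider the profile $c(Y)=\min_{\sigma\in\Gamma}\langle Y,\hat M_\sigma\rangle$. Every subtask in $\Gamma$ meets it. By the construction of $\Gamma$, every subtask in $\Sigma$ therefore meets it. Extend $\Pi$ to $\Pi'$ using options that witness this.

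The singleton sets $\{\hat M_\sigma\}$ satisfy the hypotheses of Lemma A.3. Together with Lemma A.2 and Theorem 3.1, this gives
$$J(\Pi';\Sigma)\ge\mathrm{val}(\hat M;\Sigma)-\frac{\varepsilon}{4}\ge\mathrm{val}(\hat M;\Gamma)-\frac{5\varepsilon}{8}\ge J(\Pi;\Gamma)-\varepsilon.\qquad∎$$

### A.8. Proof of Theorem 5.1

We describe the instances as *automata*, whose letters will become subtasks. Notation introduced below is local to this proof.

An automaton has finitely many states, letters and actions, an initial distribution $\mu$, and an absorbing accepting state. On each letter the agent takes an action. The next state is drawn from a distribution determined by the state, letter and action. All probabilities are rational, and to *reject* is to enter an absorbing non-accepting state.

One construction also uses a *detour*. This is a move between non-accepting states whose probability does not depend on the letter. After it, the same letter is read with a second action. At most one detour occurs per letter.

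Once an option is fixed for each letter, $p(w)$ denotes the probability that the word $w$ is accepted. An automaton is *$(K,\zeta,L)$-hard* for a class if:

- **(a)** for all options in the class, some word of length at most $L$ has $p(w)\ge1/2+\zeta$;
- **(b)** for every set of fewer than $K$ letters, some deterministic options ensure $p(w)\le1/2$ for all words over that set.

**Lemma A.4.** *Let $b$ be a positive integer with $b\zeta\le1/8$. Adding four states turns a $(K,\zeta,L)$-hard automaton into a $(K,b\zeta,L')$-hard one, where $L'=24b\,2^{8b}\lceil\log(8/\zeta)\rceil L$.*

*Proof.* Add states *dummy*, *dead*, *yes* and *no*. The last two are absorbing, and *yes* is the new accepting state. The new initial distribution $\mu'$ is an equal mixture of $\mu$ and *dummy*. Old letters fix the new states. There are two new letters.

- The letter $\#$ sends the old accepting state to $\mu$ and the other old states to *dead*. It sends *dummy* to *dummy* or *dead* with equal probability, and it fixes *dead*.
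- The letter $\diamond$ sends every old state to *yes*, *dummy* to *no*, and *dead* to $\mu'$.

Detours do not affect these letters. Starting from $\mu'$, a round $w_1\#\cdots w_\ell\#w_{\ell+1}\diamond$ ends in *yes* with probability $\frac12\prod_{i\le\ell}p(w_i)$ and in *no* with probability $\frac122^{-\ell}$. Otherwise it restarts from $\mu'$. If all $p(w_i)\le1/2$, then *yes* is never more likely than *no*. This proves (b).

For (a), take $w$ with $p(w)\ge1/2+\zeta$ and put $\ell=8b$, so that $\ell\zeta\le1$. The round $(w\#)^\ell\diamond$ reaches *yes* or *no* with probability at least $2^{-\ell}$. The odds of *yes* are at least $1+2\ell\zeta$, so its conditional probability is at least $1/2+\ell\zeta/4$. After $2^\ell\lceil\log(8/\zeta)\rceil$ rounds, the probability of having reached neither is at most $\zeta/8$. The acceptance probability is thus at least $1/2+b\zeta$. ∎

**Lemma A.5.** *Let $k\ge3$ and $B\ge4$ be integers, and put $m=B^k$. In each of the following cases there is an automaton with $O(k)$ states that is $(K,\,2^{-10}k^{-3}B^{-2},\,O(m\log m))$-hard.*

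1. *There is one action, and $K=m/(34(14000k)^k)$.*
2. *The class is* mix, *and $K=\lfloor m/(3k)\rfloor^k$.*
3. *The class is* sto, *and $K=2^{m-1}/(m+1)$.*

**Proof of part 1.** Put $\alpha=1/(128kB^2)$ and $\lambda_j=1-1/(2B^j)$ for $j\in[k]$. The letters are $0,\ldots,m-1$. Letter $i$ *predicts* the readings $z_j(i)=\lambda_j^{\,i\bmod B^j}\in[1/2,1]$, and it *resets* clock $j$ if $B^j$ divides $i+1$. Its *price* is
$$c(i)=\frac{\alpha}{12km}\sum_{j\text{ reset by }i}B^j .$$

The live states are $(j,r,\omega)\in[k]\times\{1,2\}\times\{0,1\}$. The automaton starts in the accepting state with probability $\alpha$, and otherwise in a uniformly random state $(j,r,1)$. On letter $i$, a live state behaves as follows, where $z=z_j(i)$.

- With probability $1/(2m)$ it halts. It then accepts with probability $(1+g)/2$ and otherwise rejects. Here $g=2z\omega-z^2$ if $r=1$, and $g=-\omega$ if $r=2$.
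- If it does not halt, it rejects with probability $c(i)$.
- If it is still live and $i$ resets clock $j$, it sets $\omega=1$. Without a reset, it keeps $\omega$ with probability $\lambda_j^r$ and otherwise sets $\omega=0$.

Fix a word $w=i_0i_1\ldots$ and condition on a live start. Let $s_t$ be the probability of being live before letter $i_t$, and let $q$ be the total probability of rejection by prices. Let $y_j(t)$ be $\lambda_j$ raised to the number of letters read since clock $j$ was last reset or started.

Given that the state is live at time $t$, the pair $(j,r)$ is uniform, and $\omega=1$ has conditional probability $y_j(t)^r$. So $g$ has mean $-\|y(t)-z(i_t)\|_2^2/(2k)$. It follows that
$$p(w)=\frac12+\frac{\alpha-(1-\alpha)\mathcal L}{2},\qquad \mathcal L=q+s_{|w|}+\frac1{4km}\sum_ts_t\|y(t)-z(i_t)\|_2^2 .$$

For (a), repeat the word $0,1,\ldots,m-1$. All predictions are exact. One repetition has total price $\alpha/12$ and multiplies the live mass by less than $2/3$, so $q\le\alpha/4$. After $O(\log(1/\alpha))$ repetitions we also have $s_{|w|}\le\alpha/4$. Hence $p(w)\ge1/2+\alpha/4$.

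For (b), suppose that $p(w)>1/2$, so $\mathcal L<2\alpha<1/4$. For $t\le\min(m,|w|)$ we have $s_t\ge1/2-q>1/4$. Since $s_{|w|}<1/4$, this forces $|w|>m$. The bound on $\mathcal L$ now gives
$$\sum_{t<m}\|y(t)-z(i_t)\|_2^2\le32\alpha km=\frac m{4B^2},\qquad \sum_{t<m}c(i_t)\le8q\le16\alpha .$$
By the first inequality, at most $m/4$ times $t<m$ have a prediction error above $1/B$ in some coordinate.

The resets of clock $j$ divide the times $t<m$ into $n_j$ intervals, which we call *$j$-cycles*. The second inequality gives $\sum_jn_jB^j\le193km$. Call a $j$-cycle *short* if it has fewer than $B^j/(800k)$ times. Short cycles cover fewer than $m/4$ times in all. Thus at least $m/2$ times are *good*: all their errors are at most $1/B$, and they lie in no short cycle.

Fix a letter $i$. Within one $j$-cycle, the times with $|y_j(t)-z_j(i)|\le1/B$ form an interval. On that interval $y_j\ge1/4$, so $y_j$ falls by at least $1/(8B^j)$ per step. The interval therefore has at most $17B^{j-1}$ times. Also, any interval of at most $17B^j$ times meets at most $14000k$ $j$-cycles that are not short.

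Apply these two facts for $j=k,k-1,\ldots,1$, starting from all $m=B^k$ times. The good times that use letter $i$ lie in at most $(14000k)^k$ intervals of at most 17 times each. Hence $w$ contains at least $K$ distinct letters. ∎

**Preparation for parts 2 and 3.** Let $Z=\{0,1/B,\ldots,(B-1)/B\}^k$, a set of $m$ points. The *code* of $u\in Z$ is a random pair $(j,r)$, where $j$ is uniform in $[k]$ and $r\sim\mathrm{Binomial}(2,u_j)$. For $c\in Z$, put
$$g_c(j,r)=c_j^2-c_jr+\mathbb 1(r=2)\in[-1,1].$$
Its mean on the code of $u$ is $\|u-c\|_2^2/k$. This is zero if $u=c$ and at least $\Delta=1/(kB^2)$ otherwise.

Call two families $\mathcal U,\mathcal U'$ of subsets of $Z$ *separable* if some $W\subseteq Z$ meets every member of $\mathcal U$ while its complement meets every member of $\mathcal U'$. Equivalently, one can choose a point from every member so that no point is chosen for both families. If the families are not separable, call $U\in\mathcal U$ *critical* if deleting it makes them separable.

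Each construction uses non-separable families with at least $K$ critical sets, and every member of either family is a separate letter. A set of fewer than $K$ letters omits a critical set. So for (b), it suffices to show that $p(w)\le1/2$ whenever the agent makes separating choices.

**Proof of part 2.** Put $t=\lfloor m/(3k)\rfloor$. For each $j\in[k]$, take points $x_{ji}$ for $i\le t$ and $y_{ji},z_{ji}$ for $i<t$, all distinct.

- The family $\mathcal U$ consists of all transversals $\{x_{1i_1},\ldots,x_{ki_k}\}$ and all pairs $\{y_{ji},z_{ji}\}$.
- The family $\mathcal U'$ consists of the sets $\{z_{j,i-1},x_{ji},y_{ji}\}$, with undefined points omitted.

Suppose that a separating $W$ contained every $x_{ji}$ for some $j$. Then successively $y_{j1}\notin W$, $z_{j1}\in W$, $y_{j2}\notin W$, and so on. The last set $\{z_{j,t-1},x_{jt}\}$ would lie in $W$, which is impossible. So $W$ omits some $x_{ji}$ for every $j$, and therefore misses a transversal. Hence the families are not separable.

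If the transversal $(i_1,\ldots,i_k)$ is deleted, a separating set consists of all $x_{ji}$ with $i\ne i_j$, all $z_{ji}$ with $i<i_j$, and all $y_{ji}$ with $i\ge i_j$. So all $t^k$ transversals are critical.

List each set as $U[1],\ldots,U[k]$, with repetitions if needed. The actions are indices in $[k]$. The letters are sets, indices and points of $Z$, and the intended words have the form
$$i\ \ U\ \ i\ \ i'\ \ U'\ \ i'\ \ c .$$
The automaton chooses one of four tracks uniformly. Each track counts the letters, rejects a letter of the wrong type, and gives its verdict on the seventh letter.

- Track 0 rejects unless both repeated indices agree. If they do, it accepts with probability $1/2$.
- Track 1 stores the first index $i$. On reading $U$, it replaces $i$ by a code of $U[i]$. It accepts with probability $(1-g_c)/2$, evaluated on this code.
- Track 2 does the same for $U'[i']$.
- Track 3 ignores the first and fourth letters. It stores the action taken on $U$ and compares it with the next letter, and then does the same for $U'$. It accepts with probability $(1+\Delta)/2$ if both comparisons succeed, and with probability $1/2$ otherwise.

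This uses $O(k)$ states. Tracks 1 and 2 each accept with overall probability at most $1/2$. Hence $p(w)\le1/2$ unless $w$ begins with an intended word.

The action on a set $U$ matters at only one state. Let $\lambda_U$ be its distribution there. Options are drawn independently, so an intended word has
$$p(w)=\frac12+\frac18\left(\Delta\,\lambda_U(i)\lambda_{U'}(i')-\frac{\|U[i]-c\|_2^2+\|U'[i']-c\|_2^2}{k}\right).$$

Under deterministic separating choices, the first term in parentheses is nonzero only if $U[i]\ne U'[i']$. The subtracted term is then at least $\Delta$, which proves (b).

For (a), choose a most likely index for every set. Since the families are not separable, the chosen indices satisfy $U[i]=U'[i']=c$ for some $U,U',c$. The corresponding word has $p(w)\ge1/2+\Delta/(8k^2)$. ∎

**Proof of part 3.** Take a subset of $Z$ of odd size $2t-1\ge m-1$, and let both families consist of all its $t$-element subsets. Meeting all of them requires $t$ of these points, so the families are not separable. Every $U\in\mathcal U$ is critical, as witnessed by $W=Z\setminus U$. There are $\binom{2t-1}{t}\ge K$ such sets.

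The actions are the points of $Z$. The intended words are $\iota\,U\,\iota'\,U'\,g$, where $\iota,\iota'\in\{0,1\}$ and $g$ is a scoring letter. As before, the automaton counts letters and rejects those of the wrong type. It chooses one of two tracks uniformly. The first processes $\iota\,U$ and the second processes $\iota'\,U'$ in the same way. Each waits during the other pair.

The first track has decision states $e_0,\ldots,e_k$. Its outcomes are the codes, states $o_1,\ldots,o_k$, *foul* and *neutral*.

On $\iota$, it moves to $e_0$ with probability $3/4$. Otherwise it moves to a uniform one of $e_1,\ldots,e_k$ if $\iota=1$, and to *neutral* if $\iota=0$. On $U$, action $u$ has the following effects.

- At $e_0$, with probability $1/3$ the outcome is a code of $u$. With probability $1/3$ it is *foul* if $u\notin U$ and *neutral* otherwise. For each $j\in[k]$, with probability $u_j/(3k)$ there is a detour to $e_j$. The remaining mass goes to *neutral*.
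- At $e_j$ with $j\ge1$, the outcome is $o_j$ with probability $u_j$ and *neutral* otherwise.

Let $u$ now denote the random action at $e_0$, and let $\theta_j$ be the mean of coordinate $j$ of the action at $e_j$. The option is memoryless, so its action at $e_j$ is independent of how that state was reached. Including the choice of track, codes of $u$ have total mass $1/8$, *foul* has mass $\Pr(u\notin U)/8$, and $o_j$ has mass $(\mathbb Eu_j+\iota)\theta_j/(8k)$.

A scoring letter is a function $g$ from outcomes to $[-2,2]$, and it accepts with probability $1/2+g/4$. Put $G=32k(p(w)-1/2)=8k\,\mathbb Eg$. We include the following scoring letters, with unspecified values equal to zero. The first three kinds are included for both tracks and all $j\in[k]$, and the last for every $c\in Z$.

| Score $g$ | Value of $G$ |
|---|---|
| $1/k$ on *foul* | $\Pr(u\notin U)$ |
| $\mathbb 1(r=2)$ on $(j,r)$, and $-1$ on $o_j$ | $\mathbb Eu_j^2-(\mathbb Eu_j+\iota)\theta_j$ |
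| $-\mathbb 1(r=2)-r/2$ on $(j,r)$, and $1$ on $o_j$ | $(\mathbb Eu_j+\iota)\theta_j-\mathbb Eu_j^2-\mathbb Eu_j$ |
| $\Delta/8-g_c$ on all codes, and $\Delta/8$ elsewhere | $B^{-2}-\mathbb E\lVert u-c\rVert_2^2-\mathbb E\lVert u'-c\rVert_2^2$ |

Given separating choices, let each option play its chosen point at every state. The first three values are then $0$, $-\iota u_j$ and $(\iota-1)u_j$. The last is at most zero because $u\ne u'$. This proves (b).

For (a), suppose that $G\le\nu=1/(32kB^2)$ for every intended word. Let $G_1$ be the second value with $\iota=0$, and let $G_2$ be the third with $\iota=1$. Then $G_1+G_2=\theta_j-\mathbb Eu_j$, and
$$\operatorname{Var}(u_j)=G_1+(\mathbb Eu_j)(G_1+G_2)\le3\nu .$$
Two independent copies of $u$ thus have mean squared distance at most $6k\nu$. So some $c_U\in Z$ satisfies
$$\mathbb E\|u-c_U\|_2^2\le6k\nu=\frac{3}{16B^2}.$$
It follows that $\Pr(u=c_U)\ge13/16$, and the first test forces $c_U\in U$.

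The same holds for $\mathcal U'$. Since the families are not separable, $c_U=c_{U'}$ for some pair. The last test then gives $G\ge5/(8B^2)>\nu$, a contradiction. Hence some word has
$$p(w)\ge\frac12+\frac{\nu}{32k}=\frac12+2^{-10}k^{-2}B^{-2}.\qquad∎$$

**Completing the proof of Theorem 5.1.** Take $k=\lfloor d/C\rfloor$ for a large absolute constant $C$. For a small constant $c_k>0$, put
$$b=\lfloor c_k\log H\rfloor,\qquad B=\left\lfloor\left(\frac{b^k}{2^{12}k^3\varepsilon}\right)^{1/2}\right\rfloor .$$
If $H\ge\varepsilon^{-C_d}$ with $C_d$ large enough, then $B\ge(\log H)^{k/4}\varepsilon^{-1/2}\ge\Phi^{\Omega(1)}$. Enlarging $C_d$ also makes $B$ exceed any prescribed function of $k$.

The automata of Lemma A.5 have advantage at least $4\varepsilon/b^k$. Applying Lemma A.4 $k$ times gives $(K,4\varepsilon,L)$-hard automata with $O(k)$ states and $\log L=O_k(b+\log(1/\varepsilon))$. Choosing first $c_k$ small and then $C_d$ large ensures $2L+1\le\varepsilon H$.

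To obtain a multi-task MDP, add a start state and a letter $\sigma_0$. This letter sends the start state to the initial distribution and rejects from every other non-accepting state. The automaton states are non-final, and the letters are the subtasks.

On action $a$ at state $x$, the kernel $P$ either performs the detour or moves to a state $(x,a,\text{seed})$ that is final for all subtasks. The seed is uniform on a finite set. Since all probabilities are rational, $T_\sigma$ can use the seed to perform the transition for letter $\sigma$ deterministically. There are at most $d$ entry states. The reward is zero in the accepting state and one elsewhere.

The return is $1-\mathbb E\gamma^{t^*}$, where $t^*$ is the time of acceptance. Each letter takes at most two steps, so (a) gives
$$J^*_{\mathcal C}(\Sigma)\le1-\gamma^{2L+1}\left(\tfrac12+4\varepsilon\right)\le\tfrac12-3\varepsilon .$$
If $|\Gamma|<K$, then (b) gives $J^*_{\mathcal C}(\Gamma)\ge1/2$, so $\Gamma$ is not an $\varepsilon$-core.

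Part 1 of Lemma A.5 applies to hist because there is only one action. Part 3 also applies to det because (b) uses deterministic options. The three values of $K$ are $\Phi^{\Omega(d)}$, $\Phi^{\Omega(d^2)}$ and $\exp(\Phi^{\Omega(d)})$. ∎
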